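# Lipschitz Adaptive Distributed Observers for an Uncertain Harmonic Leader: The Least Number of Adaptation Laws Is a Domination Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive distributed observer of Wang and Huang lets $N$ followers estimate a harmonic leader with $l$ unknown frequencies by means of $lN$ scalar adaptation laws. This paper determines how far that number can be reduced on a static digraph with a spanning tree rooted at the leader. We first consider time-invariant, locally Lipschitz observers in which each follower keeps an estimate of the leader's state and transmits functions of its own state. The count $lN$ is optimal if only the state estimates are exchanged. With unrestricted links, the optimum is the $\{l\}$-domination number of the follower graph, which equals $l$ on a complete graph. The optimal observer stores the frequencies in coded form and needs no bounds on them or on the amplitudes. It converges from any initial state in which the leader's children have a nonzero estimate of each tone of zero amplitude. We further allow both estimates to be decoded from the states of a follower and its neighbors. Given a common clock and known positive lower and upper bounds on the amplitudes and frequencies, the least total order is then a rooted $\{3l\}$-domination number. Both observers yield leader-following consensus of uncertain Euler-Lagrange systems.

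## I. Introduction

Many cooperative control laws, including those for networks of Euler-Lagrange (EL) systems, are built on a compensator that reconstructs the leader's state at each follower. Reference [1] introduced such a distributed observer for a leader whose system matrix is known to all followers. In [2], only the children of the leader need to know this matrix.

When no follower knows the matrix, it has to be learned. For a harmonic leader of order $m=2l$, reference [3] used $mN$ scalar adaptation laws. Wang and Huang [4] reduced this number to $mN/2$ over undirected networks, and listed the reduction among the advantages of their design. Reference [5] later used only the leader's output. Reference [6] treated general digraphs for initial conditions and frequencies in given compact sets, again with $mN/2$ frequency adaptation laws, and reference [7] treated jointly connected switching networks.

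In each of [3]–[6], every follower updates its own copy of all the unknown parameters. This looks unavoidable in view of the internal model principle for synchronization [8]. Order reduction has been studied for distributed observers of known linear systems [9], but we know of no lower bound on the number of adaptation laws, and of no design that goes below $lN$.

In this paper, we first give a necessary and sufficient condition on the numbers of adaptation laws and the widths of the links, for time-invariant Lipschitz observers. It shows that the parameters must be present in every closed neighborhood, but need not be present in every follower. In particular, the count of [4] is optimal for the information exchanged in [4]. One additional scalar per link reduces it to one law per follower whenever every follower hears at least $l-1$ other followers. We then determine the least total order of a periodic observer for leaders in a known compact set, and apply both observers to EL systems.

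Storing a file in coded pieces, so that each node can recover it from its neighborhood, is an idea of Naor and Roth [10]; see also [11]. There the file is known to the encoder. Here no agent knows the frequencies, so the pieces must be learned. Moreover, the signal from which a follower learns has passed through filters tuned by other, still incorrect, pieces. Our main task is to make this loop converge without any additional state.

Section II states the two problems, and Sections III and IV solve them. Section V treats EL systems, Section VI works out an example, and Section VII concludes.

**Notation:** $\jmath=\sqrt{-1}$, $|\cdot|$ is the Euclidean norm, and $e_k$ is the $k$th unit vector. We identify $x\in\mathbb R^{2l}$ with the vector in $\mathbb C^l$ whose $k$th entry is $x^{(2k-1)}-\jmath x^{(2k)}$. The letter $c$ without subscripts denotes a positive constant that may change from line to line.

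## II. Problem Formulation and Assumptions

As in [4], the leader is
$$\dot v=S(\omega)v,\qquad q_0=Cv,\qquad S(\omega)=\operatorname{diag}(\omega)\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\tag{1}$$
where $v\in\mathbb R^{2l}$, $C$ is known, and $\omega=\operatorname{col}(\omega_{01},\dots,\omega_{0l})\in(0,\infty)^l$ is unknown. In complex notation, $\dot v_k=\jmath\omega_{0k}v_k$. We call tone $k$ *silent* if $v_k(0)=0$.

The network is a static digraph $\bar{\mathcal G}$ with leader $0$ and followers $1,\dots,N$. Let $\mathcal G$ be the subgraph of the followers. Let $\mathcal N_i$ be the set of followers that transmit to follower $i$, and let $\mathcal N[i]=\mathcal N_i\cup\{i\}$. A follower that receives $v$ is called *informed*.

**Assumption 1.** Every follower is reachable from node $0$ in $\bar{\mathcal G}$.

In the first problem, follower $i$ has the state $\varphi_i=(\eta_i,\xi_i)\in\mathbb R^{2l}\times\mathbb R^{n_i}$. We call $n_i\ge0$ its number of *adaptation laws*, whatever the role of $\xi_i$. Each $j\in\mathcal N_i$ sends it $\eta_j$ and a further message $h_{ij}(\varphi_j)\in\mathbb R^{c_{ij}}$, where $c_{ij}\ge0$. Thus
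$$\dot\varphi_i=g_i\big(\varphi_i,\ (\eta_j,h_{ij}(\varphi_j))_{j\in\mathcal N_i},\ v\text{ if $i$ is informed}\big).\tag{2}$$

**Problem 1.** Given $\bar{\mathcal G}$, $(n_i)$ and $(c_{ij})$, find locally Lipschitz maps $g_i,h_{ij}$ with the following property. For every $\omega$, and all initial conditions satisfying
$$|v_k(0)|+|\eta_{ik}(0)|>0\quad\text{for every informed $i$ and every $k$},\tag{3}$$
the solution of (1), (2) is bounded on $[0,\infty)$ and $\eta_i-v\to0$ for all $i$.

**Remark 1.** Condition (3) is not imposed in [4]. It is void if no tone is silent, and it holds for every leader if the informed followers start with nonzero $\eta_{ik}$. As in the control laws of [4], a message depends only on the sender's state, so signals are not relayed instantaneously.

In the second problem, the estimates need not be states. Follower $i$ has a state $\varphi_i\in\mathbb R^{n_i}$, and
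$$\dot\varphi_i=g_i\big(t,(\varphi_j)_{j\in\mathcal N[i]},\ v\text{ if $i$ is informed}\big),\qquad (\eta_i,\omega_i)=h_i\big(t,(\varphi_j)_{j\in\mathcal N[i]}\big).\tag{4}$$
For a given $R>1$, let
$$\mathcal X_R=\{(v,\omega):\ R^{-1}\le|v_k|\le R,\ R^{-1}\le\omega_{0k}\le R\ \text{for all }k\}.$$

**Problem 2.** Given $\bar{\mathcal G}$, $(n_i)$ and $R$, find locally Lipschitz maps $g_i,h_i$ with a common period in $t$ and with the following property. For every leader in $\mathcal X_R$ and every $\varphi(0)$, the solution of (4) is bounded on $[0,\infty)$, $\eta_i-v\to0$ and $\omega_i\to\omega$ for all $i$.

The common clock $t$ is not counted as a state.

## III. Adaptive Distributed Observer with the Fewest Adaptation Laws

Recall that the observer of [4] reads, in complex notation,
$$\dot\eta_{ik}=\jmath\omega_{ik}\eta_{ik}+\mu_1\epsilon_{ik},\qquad \dot\omega_{ik}=\mu_2\operatorname{Im}(\bar\eta_{ik}\epsilon_{ik}),\tag{5}$$
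where $\epsilon_i$ is the sum of $\eta_j-\eta_i$ over the neighbors of $i$, including the leader with $\eta_0=v$ if $i$ is informed. It has $n_i=l$ and $c_{ij}=0$. We begin with a lower bound, whose proof uses a limit set argument familiar from output regulation [12].

**Lemma 1.** If Problem 1 is solvable, then
$$n_i+\sum_{j\in\mathcal N_i}\min\{n_j,c_{ij}\}\ \ge\ l,\qquad i=1,\dots,N.\tag{6}$$

*Proof:* Fix $v^*$ with no zero tone. Given $\omega$, take a solution with $v(0)=v^*$. Since $e^{S(\omega)t}$ lies in a compact group and $\varphi$ is bounded, there are times $t_s\to\infty$ with $v(t_s)\to v^*$ and $\varphi(t_s)\to\varphi^*$ for some $\varphi^*$. By continuous dependence, the solution from $(v^*,\varphi^*)$ is the limit of the shifted solutions, so it satisfies $\eta_j\equiv v$ for all $j$. Differentiating $\eta_i\equiv v$ at $t=0$ gives
$$S(\omega)v^*=g_i^{\eta}\big((v^*,\xi_i^*),\ (v^*,h_{ij}(v^*,\xi_j^*))_{j\in\mathcal N_i},\ v^*\big),$$
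where $g_i^\eta$ is the $\eta_i$-component of $g_i$, and the last argument is absent if $i$ is not informed.

For each $j\in\mathcal N_i$, regard $\xi_j^*$ as the variable if $n_j\le c_{ij}$, and regard the message as the variable otherwise. Together with $\xi_i^*$, this exhibits the right side as a locally Lipschitz map, independent of $\omega$, whose number of real variables is the left side of (6). Its image contains $\{S(\omega)v^*:\omega\in(0,\infty)^l\}$, which has Hausdorff dimension $l$. Locally Lipschitz maps do not increase Hausdorff dimension, so (6) follows. ∎

We now construct an observer under (6). Call the scalar entries of all the $\xi_i$ *shares*, and denote them by $\theta_a$. Assign to share $a$ a unit row vector $b_a\in\mathbb R^{1\times l}$ so that any $l$ of these rows are linearly independent. Normalized Vandermonde rows will do. Share $a$ is meant to converge to $b_a\omega$.

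By (6), follower $i$ can hold or receive a set $\mathcal I_i$ of exactly $l$ shares. Let $B_i$ be the matrix with rows $b_a$, $a\in\mathcal I_i$, and define
$$\omega_i=B_i^{-1}\operatorname{col}(\theta_a)_{a\in\mathcal I_i},\qquad \kappa=\max_i\|B_i^{-1}\|.\tag{7}$$

Choose a spanning tree rooted at $0$, with parent map $p$ and depth $d$. To remove the dependence on the unknown amplitudes, we use the coordinates
$$\zeta_{ik}=\frac{\eta_{ik}}{\sqrt{1+|\eta_{ik}|^2}},\qquad i=0,\dots,N,\quad\eta_0=v.$$
This is a smooth diffeomorphism from $\mathbb C$ onto the open unit disc. The leader satisfies $\dot\zeta_{0k}=\jmath\omega_{0k}\zeta_{0k}$, so $A_k=|\zeta_{0k}|$ is constant. Let $\pi_{ik}$ be the projection of $\zeta_{ik}$ onto the closed disc with center $0$ and radius $2|\zeta_{0k}|$. It is a Lipschitz function of $(\zeta_{0k},\zeta_{ik})$. The state estimates obey $\dot\zeta_{ik}=F_{ik}$, where
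$$F_{ik}=\begin{cases}\jmath\omega_{ik}\zeta_{ik}+\mu_1(\zeta_{p(i)k}-\zeta_{ik}),&p(i)\ne0,\\[2pt] \jmath\omega_{ik}\pi_{ik}+\mu_1(\zeta_{0k}-\pi_{ik})-|\zeta_{ik}|^{2l}(\zeta_{ik}-\pi_{ik}),&p(i)=0.\end{cases}\tag{8}$$
A share $a$ held by follower $j$ obeys
$$\dot\theta_a=\mu_2\Big(\sum_{k=1}^l b_{ak}\operatorname{Im}(\bar\zeta_{jk}F_{jk})\prod_{k'\ne k}|\zeta_{jk'}|^2-\theta_a\prod_{k=1}^l|\zeta_{jk}|^2\Big).\tag{9}$$
In the coordinates $(\eta_i,\xi_i)$, the system (7)–(9) is locally Lipschitz and has the form (2).

**Remark 2.** Law (9) drives a share toward the corresponding combination of the instantaneous frequencies of its owner's signal. A silent tone has no measurable frequency, yet all shares must agree on one, since otherwise the other tones are decoded incorrectly. The last term in (8) resolves this. It makes a silent tone fade slowly without rotating, so that the whole network learns the value zero for its frequency.

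Accordingly, let $\omega_k^\circ=0$ if tone $k$ is silent, and $\omega^\circ_k=\omega_{0k}$ otherwise. Define
$$z_{ik}=e^{-\jmath\omega_k^\circ t}\zeta_{ik},\qquad\tilde\omega_i=\omega_i-\omega^\circ,\qquad\tilde\theta_a=\theta_a-b_a\omega^\circ .$$
Then $z_0$ is constant and $\tilde\omega_i=B_i^{-1}\operatorname{col}(\tilde\theta_a)_{a\in\mathcal I_i}$.

**Lemma 2.** For $\mu_1,\mu_2>0$, every solution of (7)–(9) exists on $[0,\infty)$ and has bounded $\eta$. If $p(i)=0$ and tone $k$ is silent, then
$$\dot z_{ik}=-|z_{ik}|^{2l}z_{ik}.\tag{10}$$
There is $T_0\ge1$ such that, for all other pairs $(i,k)$ and all $t\ge T_0$,
$$\dot z_{ik}=\jmath\tilde\omega_{ik}z_{ik}+\mu_1(z_{p(i)k}-z_{ik}).\tag{11}$$

*Proof:* Let $p(i)=0$. If $A_k=0$, then $\pi_{ik}=0$, which gives (10). If $A_k>0$, then $|\zeta_{ik}|$ decreases whenever it exceeds $A_k$, and it decreases at a rate of at least $\mu_1A_k$ whenever it exceeds $2A_k$. For $p(i)\neq0$, $|\zeta_{ik}|$ decreases whenever it exceeds $|\zeta_{p(i)k}|$.

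Induction along the tree gives $|\zeta_{ik}(t)|\le\max_{0\le j\le N}|\zeta_{jk}(0)|<1$. Hence $\eta$ is bounded. The right side of (9) then grows at most linearly in $\theta$, so the solution is global. Finally, if $p(i)=0$ and $A_k>0$, then $\pi_{ik}=\zeta_{ik}$ after a finite time, and (11) follows. ∎

**Lemma 3.** Under Assumption 1, let
$$0<\mu_2\,d\,\kappa\sqrt l<\mu_1.\tag{12}$$
For every $\omega$ and all initial conditions satisfying (3), the solution of (7)–(9) is bounded, $\dot\omega_i\in L^2\cap L^\infty$, and
$$\eta_i-v\to0,\qquad\omega_i\to\omega^\circ,\qquad i=1,\dots,N.$$
If no tone is silent, both limits are approached exponentially.

*Proof:* Let $\|\cdot\|_T$ be the norm of $L^2[T_0,T]$, and let $U_T=\max_i\|\dot z_i\|_T$. Constants may depend on the solution, but not on $T$.

*Part (i): from the signals to the shares.* Let follower $j$ hold share $a$, and put $r_j=\prod_k|z_{jk}|\le1$. We have
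$$\operatorname{Im}(\bar\zeta_{jk}F_{jk})=\omega_k^\circ|z_{jk}|^2+\operatorname{Im}(\bar z_{jk}\dot z_{jk}).$$
Since $|z_{jk}|\prod_{k'\ne k}|z_{jk'}|^2\le r_j$ and $|b_a|=1$, equation (9) takes the form
$$\dot{\tilde\theta}_a=\mu_2r_jy_a,\qquad y_a=\nu_a-r_j\tilde\theta_a,\qquad|\nu_a|\le|\dot z_j|,$$
with $\nu_a=0$ when $r_j=0$. Therefore
$$\frac{d}{dt}\tilde\theta_a^2=\mu_2\big(\nu_a^2-y_a^2-r_j^2\tilde\theta_a^2\big).\tag{13}$$
Integration gives $\|y_a\|_T\le U_T+c$. Since $|\dot\theta_a|\le\mu_2|y_a|$, equation (7) yields
$$\|\dot\omega_i\|_T\le\mu_2\kappa\sqrt l\,U_T+c.\tag{14}$$

*Part (ii): from the shares to the signals.* Differentiating (11) gives
$$\ddot z_{ik}=(\jmath\tilde\omega_{ik}-\mu_1)\dot z_{ik}+\mu_1\dot z_{p(i)k}+\jmath\dot\omega_{ik}z_{ik}.$$
The term $\jmath\tilde\omega_{ik}\dot z_{ik}$ does not affect $|\dot z_{ik}|$, and $|z_{ik}|\le1$. For $p(i)\ne0$ we thus have, almost everywhere,
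$$\frac d{dt}|\dot z_i|\le-\mu_1|\dot z_i|+\mu_1|\dot z_{p(i)}|+|\dot\omega_i|.$$
For $p(i)=0$, the same inequality holds for the subvector of non-silent tones. The remaining components satisfy (10), so
$$|z_{ik}(t)|=\big(|z_{ik}(0)|^{-2l}+2lt\big)^{-1/(2l)},\tag{15}$$
where $z_{ik}(0)\ne0$ by (3). Their derivatives are therefore in $L^2$. In both cases, Young's convolution inequality gives
$$\|\dot z_i\|_T\le\|\dot z_{p(i)}\|_T+\mu_1^{-1}\|\dot\omega_i\|_T+c.\tag{16}$$

Summing (16) along the tree, and using $\dot z_0=0$ and (14), we obtain
$$U_T\le\frac{\mu_2d\kappa\sqrt l}{\mu_1}\,U_T+c.$$
By (12), every $\dot z_i$ is in $L^2$. Equation (13) now shows that $\tilde\theta_a$ is bounded, that $y_a$ and $r_j\tilde\theta_a$ are in $L^2$, and that $\tilde\theta_a^2$ has a limit. In particular, $\omega_i$ is bounded and $\dot\omega_i\in L^2\cap L^\infty$.

*Part (iii): convergence.* The limit of $\tilde\theta_a^2$ is zero if $\int^\infty r_j^2\,dt=\infty$, which we now verify. Put $\Upsilon=\sum_i|\dot z_i|\in L^2$. Since $\tilde\omega_i$ is bounded, (11) gives $|z_{p(i)k}|\le c(|z_{ik}|+\Upsilon)$.

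Iterate this inequality from follower $j$ toward the root. For a non-silent tone we reach $|z_{0k}|=A_k>0$, and for a silent tone we reach (15). Hence there is $\varepsilon>0$ such that
$$|z_{jk}|+\Upsilon\ge2\varepsilon t^{-1/(2l)}\qquad\text{for all }j,k\text{ and }t\ge T_0 .$$
Let $E=\{t\ge T_0:\Upsilon>\varepsilon t^{-1/(2l)}\}$. Then
$$\int_E t^{-1}dt\le\int_Et^{-1/l}dt\le\varepsilon^{-2}\int_E\Upsilon^2dt<\infty .$$
For $t\ge T_0$ outside $E$, we have $r_j^2\ge\varepsilon^{2l}/t$. Thus $\int^\infty r_j^2dt=\infty$, and so $\tilde\theta_a\to0$ and $\tilde\omega_i\to0$.

The components governed by (10) tend to $z_{0k}=0$. The others satisfy
$$\frac d{dt}(z_{ik}-z_{0k})=-\mu_1(z_{ik}-z_{0k})+\mu_1(z_{p(i)k}-z_{0k})+\jmath\tilde\omega_{ik}z_{ik}.\tag{17}$$
Induction along the tree gives $z_i\to z_0$, and hence $\eta_i-v\to0$.

*Part (iv): rate.* If no tone is silent, enlarge $T_0$ so that $r_j\ge\underline r>0$ for all $j$ and $t\ge T_0$. Take $0<\lambda<\min\{\mu_1,\mu_2\underline r^2/2\}$. By (13),
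$$\frac d{dt}\big(e^{2\lambda t}\tilde\theta_a^2\big)\le\mu_2e^{2\lambda t}(\nu_a^2-y_a^2).$$
So (14) also holds in the norm weighted by $e^{\lambda t}$, and (16) holds in that norm with the extra factor $\mu_1/(\mu_1-\lambda)$. For small $\lambda$, the loop gain remains less than one. Hence $e^{\lambda t}\dot z_i\in L^2$, and $e^{\lambda t}\tilde\theta_a$ is bounded. Equation (17) completes the proof. ∎

For a positive integer $s$, the *$\{s\}$-domination number* [13] is
$$\gamma_s(\mathcal G)=\min\Big\{\sum_in_i:\ n_i\in\mathbb Z_{\ge0},\ \sum_{j\in\mathcal N[i]}n_j\ge s\ \text{ for all }i\Big\}.$$
Lemmas 1 and 3 give our first main result.

**Theorem 1.** Under Assumption 1, Problem 1 is solvable if and only if (6) holds. In particular, the least total number of adaptation laws is $lN$ if all $c_{ij}=0$, and it is $\gamma_l(\mathcal G)$ if all $c_{ij}\ge l$.

**Remark 3.** If every follower hears exactly $\Delta$ followers and is heard by exactly $\Delta$, summing the constraints gives $\gamma_l\ge lN/(\Delta+1)$. Equality holds when $\Delta+1$ divides $l$. On a complete graph $\gamma_l=l$, regardless of $N$. For $l=1$, finding the optimum is the NP-hard minimum dominating set problem. Unlike (5), our design depends on the graph, and an ill-conditioned code forces a small adaptation gain through (12).

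## IV. Adaptive Distributed Observer of the Least Total Order

The observer (5) has order $3lN$, and that of Section III still keeps $2l$ states at every follower. We now distribute these states as well. Given $(n_i)$, call follower $j$ *active* if there is a path from $0$ to $j$ on which every follower, including $j$, has at least one state.

**Theorem 2.** Under Assumption 1 and for any $R>1$, Problem 2 is solvable if and only if
$$\sum_{j\in\mathcal N[i],\ j\text{ active}}n_j\ \ge\ 3l,\qquad i=1,\dots,N.\tag{18}$$
When (18) holds, the maps can be chosen smooth, and so that the estimation errors and their derivatives decay exponentially.

We call the minimum of $\sum_i n_i$ subject to (18) the *rooted $\{3l\}$-domination number*. It lies between $\gamma_{3l}(\mathcal G)$ and $\gamma_{3l}(\mathcal G)+N$, since adding one state to each follower makes all followers active.

We first describe the observer under (18). Let $x=(v,\omega)\in\mathbb R^{3l}$. Choose a smooth, compactly supported map $f$ equal to $(S(\omega)v,0)$ on $\mathcal X_R$, so that $\dot x=f(x)$. Inactive states are held constant and ignored. The scalar states of the active followers are again called shares and denoted by $\theta_a$.

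In the digraph induced on the active followers, a *source component* is a strongly connected component that no edge enters. Each source component contains an informed follower, because a path of active followers from $0$ can enter it only from $0$. In each source component, designate one share of one informed follower as the *head*. Give every other share $a$ a parent share $p(a)$, which its owner holds or receives, so that following parents always leads to a head. This is possible because each active follower is reachable from a source component.

Each follower $i$ selects a set $\mathcal I_i$ of $3l$ shares held in $\mathcal N[i]$. The owner of a head includes that head. A member of a source component hears no active follower outside it, so its set $\mathcal I_i$ and the parents of its shares lie in that component.

Let $J$ be a real skew-symmetric $3l\times3l$ matrix with simple eigenvalues in $\jmath\mathbb Z$. Assign a row $b_a\in\mathbb R^{1\times3l}$ to each head. To each other share assign $\lambda_a>0$ and the row
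$$b_a=\lambda_ab_{p(a)}(J+\lambda_aI)^{-1},\qquad\text{so that}\qquad b_aJ=\lambda_a(b_{p(a)}-b_a).\tag{19}$$
This is the Sylvester equation of a first-order Luenberger observer [14]. Let $B_i$ have the rows $b_a$, $a\in\mathcal I_i$. With a gain $L\ge1$, follower $i$ computes
$$\hat x_i=(\eta_i,\omega_i)=e^{-LJt}B_i^{-1}\operatorname{col}(\theta_a)_{a\in\mathcal I_i}\tag{20}$$
and updates its shares by
$$\dot\theta_a=b_ae^{LJt}f(\hat x_i)+\begin{cases}L\lambda_a(\theta_{p(a)}-\theta_a),&a\text{ not a head},\\ Lb_aJe^{LJt}\hat x_i+u_a,&a\text{ a head}.\end{cases}\tag{21}$$
The scalar inputs $u_a$ are specified below. By (19), $\theta_a=b_ae^{LJt}x$ solves (21) when these inputs vanish.

Consider a source component with $K$ shares. Number them with the head first and with parents before children. Let $B$ be the $K\times3l$ matrix of their rows. Let $D$ be the $3l\times K$ matrix that selects the shares used by the head's owner $i$ and applies $B_i^{-1}$, so that $DB=I$. Let $\mathcal A$ be the $K\times K$ matrix with first row $b_1JD$ and with $a$th row $\lambda_a(e_{p(a)}-e_a)^T$ for $a\ge2$. Then
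$$\mathcal AB=BJ.\tag{22}$$

**Lemma 4.** The head rows and the numbers $\lambda_a$ can be chosen so that (i) any $3l$ of the rows $b_a$ are linearly independent, and (ii) in every source component, $\mathcal A$ has $K-3l$ eigenvalues with negative real part.

*Proof:* For (i), choose the rows one at a time, parents first, keeping each pair $(b_a,J)$ observable. A new row has to avoid finitely many hyperplanes, and a generic head row does so. If $(b_{p(a)},J)$ is observable and $w\ne0$, then $b_{p(a)}(J+\lambda I)^{-1}w$ is a nonzero rational function of $\lambda$. So only finitely many values of $\lambda_a$ are excluded, and (19) preserves observability. The relevant minors are therefore nonzero rational functions of the parameters, and (i) holds on an open dense set.

For (ii), let $\mathcal I$ be the set selected by the head's owner. Form a tree on $\mathcal I$ by joining each share to its nearest ancestor in $\mathcal I$. Applying (i) to this tree, choose the head row and $\lambda_a$, $a\in\mathcal I$, so that its $3l$ rows are independent. Set $\lambda_a=\Lambda$ for the other shares of the component.

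As $\Lambda\to\infty$, we have $\Lambda(J+\Lambda I)^{-1}\to I$. The rows $b_a$, $a\in\mathcal I$, thus converge to those of the smaller tree, and $D$ stays bounded. Hence $\mathcal A/\Lambda$ converges to a triangular matrix with $K-3l$ diagonal entries equal to $-1$. So (ii) holds for large $\Lambda$. It is an open condition, and different components involve different parameters, so (i) and (ii) can be met together. ∎

By (22) and Lemma 4, $\mathbb R^K$ is the direct sum of $\operatorname{im}B$ and the stable subspace of $\mathcal A$. Let $\Pi$ vanish on the stable subspace and satisfy $\Pi B=I$. Then $\Pi\mathcal A=J\Pi$. Put
$$\beta(\tau)=e^{-J\tau}\Pi e_1,\qquad W=\frac1{2\pi}\int_0^{2\pi}\beta(\tau)\beta(\tau)^Td\tau .$$

The matrix $W$ is positive definite. Otherwise $(J,\Pi e_1)$ is uncontrollable, so some left eigenvector $\ell$ of $J$ satisfies $\ell\Pi e_1=0$. Then $\ell\Pi$ is a left eigenvector of $\mathcal A$ with a purely imaginary eigenvalue, possibly zero, and with first entry zero. That eigenvalue also belongs to the matrix obtained by deleting the first row and column of $\mathcal A$. This is impossible, since that matrix is triangular with diagonal entries $-\lambda_a$.

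For $\hat x=(\hat\eta,\hat\omega)$, define a centralized adaptive observer $\dot{\hat x}=\Phi(\hat x,v)$ by
$$\dot{\hat\eta}_k=\jmath\hat\omega_kv_k+v_k-\hat\eta_k,\qquad\dot{\hat\omega}_k=\operatorname{Im}\big(\bar v_k(v_k-\hat\eta_k)\big).$$
The owner $i$ of the head, which receives $v$, applies
$$u_1=\beta(Lt)^TW^{-1}\big(\Phi(\hat x_i,v)-f(\hat x_i)\big).\tag{23}$$

*Proof of Theorem 2:*

*Part (i): necessity.* An inactive follower with $n_j\geq1$ is not informed and hears no active follower. The inactive states therefore form a closed subsystem. With $\varphi(0)=0$, they follow the same bounded trajectory for every leader. Choose multiples $t_s\to\infty$ of the period along which they converge.

Given $(v^*,\omega)\in\mathcal X_R$, pass to a subsequence along which $e^{S(\omega)t_s}$ converges to a rotation $\Omega$, and take $v(0)=\Omega^{-1}v^*$. Along a further subsequence, the active states converge too. Taking limits in (4) shows that $(v^*,\omega)$ is a value of $h_i(0,\cdot)$, with the inactive states fixed at limits that do not depend on $(v^*,\omega)$. Thus a locally Lipschitz function of the active states in $\mathcal N[i]$ covers $\mathcal X_R$. This set has interior in $\mathbb R^{3l}$, so (18) follows.

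*Part (ii): the source components.* We write $O(y)$ for a term bounded by $c|y|$, where $c$ is independent of $t$, $L$, the observer state and the leader in $\mathcal X_R$.

We have $\Phi(\hat x,v)-f(x)=A(t)(\hat x-x)$, where $A(t)$ is affine in $v(t)$ and the system $\dot{\tilde x}=A(t)\tilde x$ reads
$$\dot{\tilde\eta}_k=\jmath\tilde\omega_kv_k-\tilde\eta_k,\qquad\dot{\tilde\omega}_k=-\operatorname{Im}(\bar v_k\tilde\eta_k).$$
Along this system, $\frac d{dt}(|\tilde\eta_k|^2+\tilde\omega_k^2)=-2|\tilde\eta_k|^2$. In the frame rotating with $v_k$, the system is time invariant. It is Hurwitz by LaSalle's principle, because $v_k\ne0$. Solving the Lyapunov equation in that frame and using the compactness of $\mathcal X_R$, we obtain $P(t)$ with
$$c^{-1}I\le P(t)\le cI,\qquad\dot P+PA+A^TP=-I.$$

Fix a source component and decompose its vector of shares as $\theta=Be^{LJt}x^\dagger+\delta$, with $\Pi\delta=0$. Each of its members has $\hat x_i=x^\dagger+O(\delta)$. Since $f$ is globally Lipschitz, (21) becomes
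$$\dot\theta=L\mathcal A\theta+Be^{LJt}f(x^\dagger)+e_1u_1+O(\delta).$$
Put $\tilde x=x^\dagger-x$ and
$$\chi=\Phi(x^\dagger,v)-f(x^\dagger)=A\tilde x+f(x)-f(x^\dagger)=O(\tilde x).$$
By (23), $u_1=\beta^TW^{-1}\chi+O(\delta)$. Applying $\Pi$ and $I-B\Pi$ to the equation for $\theta$ gives
$$\dot{\tilde x}=A\tilde x+\big(\beta(Lt)\beta(Lt)^TW^{-1}-I\big)\chi+O(\delta),\qquad\dot\delta=L\mathcal A\delta+O(\delta)+O(\tilde x).$$
Since $\dot A$, $\dot x$ and the first two derivatives of $f$ are bounded, $\dot\chi=O(\tilde x)+O(\delta)$.

We remove the oscillating term by the usual averaging transformation [15]. The matrix $Q(\tau)=\int_0^\tau(\beta\beta^TW^{-1}-I)\,ds$ is periodic and hence bounded. Let $y=\tilde x-L^{-1}Q(Lt)\chi$. For large $L$, $|y-\tilde x|\le|\tilde x|/2$ and
$$\dot y=Ay+L^{-1}O(y)+O(\delta).$$
Choose a positive definite quadratic form $V_s$ on the stable subspace whose derivative along $\dot\delta=\mathcal A\delta$ is $-|\delta|^2$. Then $V=y^TPy+V_s(\delta)$ satisfies
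$$\dot V\le-(1-c/L)|y|^2-(L-c)|\delta|^2+c|y||\delta|.$$
For large $L$, the right side is negative definite. So $\tilde x$ and $\delta$ decay exponentially from every initial state.

*Part (iii): the other shares.* Put $\tilde\theta_a=\theta_a-b_ae^{LJt}x$. Outside the source components, (19)–(21) give
$$\dot{\tilde\theta}_a=L\lambda_a(\tilde\theta_{p(a)}-\tilde\theta_a)+O(\tilde\theta).$$
Stack these errors into $\tilde\theta'$. Then $\dot{\tilde\theta}'=L\mathcal A'\tilde\theta'+O(\tilde\theta')$ plus an exponentially decaying input from the source components. Here $\mathcal A'$ is triangular, Hurwitz and independent of $L$. For large $L$, all the $\tilde\theta_a$ therefore decay exponentially.

With $L$ now fixed, $|\dot{\tilde\theta}|\le c|\tilde\theta|$. By (20), $\hat x_i-x$ and its derivative decay exponentially for every follower. ∎

## V. Leader-Following Consensus of Multiple EL Systems

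Consider the followers
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\tag{24}$$
with smooth data and the three properties assumed in [4]:

1. $M_i$ is symmetric and uniformly positive definite.
2. $M_ia+C_ib+G_i=Y_i(q_i,\dot q_i,a,b)\Theta_i$ for all $a,b$, with $Y_i$ known and $\Theta_i$ an unknown constant.
3. $\dot M_i-2C_i$ is skew symmetric.

The control law of [4] uses $\dot\omega_i$. With our observers, this would require the derivatives of the neighbors' shares. We omit that term from the Slotine–Li law [16] and add nonlinear damping instead. Define the known function
$$\psi_i(q)=\sum_h\|Y_i(q,0,e_h,0)-Y_i(q,0,0,0)\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Property 2 gives $\|M_i(q)\|^2\le\psi_i(q)|\Theta_i|^2$.

Let $w_i=\dot\eta_i$ for the observer of Section III, and $w_i=S(\omega_i)\eta_i$ for that of Section IV. In either case, follower $i$ can compute $w_i$. With $\alpha>0$, set
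$$\begin{aligned}\dot q_{ri}&=CS(\omega_i)\eta_i-\alpha(q_i-C\eta_i),& s_i&=\dot q_i-\dot q_{ri},\\ a_i&=CS(\omega_i)w_i-\alpha(\dot q_i-Cw_i),& Y_i&=Y_i(q_i,\dot q_i,a_i,\dot q_{ri}),\\ \tau_i&=-(1+\psi_i(q_i))s_i+Y_i\hat\Theta_i,&\dot{\hat\Theta}_i&=-Y_i^Ts_i.\end{aligned}\tag{25}$$
The estimates $\hat\Theta_i$ concern the follower's own dynamics and are not part of the counts above.

**Theorem 3.** Use either the observer (7)–(9) under the hypotheses of Lemma 3, or the observer (20), (21), (23) under (18), with $L$ sufficiently large and the leader in $\mathcal X_R$. For any $q_i(0)$, $\dot q_i(0)$ and $\hat\Theta_i(0)$, the solution of (24), (25) is bounded, $q_i-q_0\to0$ and $\dot q_i-\dot q_0\to0$.

*Proof:* For both observers, $\eta_i$, $\omega_i$ and $w_i$ are bounded, and $\dot\omega_i$ and $\dot\eta_i-w_i$ are in $L^2\cap L^\infty$. Hence
$$\Delta_i=\ddot q_{ri}-a_i=CS(\dot\omega_i)\eta_i+C\big(S(\omega_i)+\alpha I\big)(\dot\eta_i-w_i)$$
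is in $L^2\cap L^\infty$. With $\tilde\Theta_i=\hat\Theta_i-\Theta_i$, the closed loop is
$$M_i\dot s_i=-C_is_i-(1+\psi_i)s_i+Y_i\tilde\Theta_i-M_i\Delta_i.\tag{26}$$
By Property 3, $V_i=\frac12(s_i^TM_is_i+|\tilde\Theta_i|^2)$ satisfies
$$\dot V_i=-(1+\psi_i)|s_i|^2-s_i^TM_i\Delta_i\le-|s_i|^2+\tfrac14|\Theta_i|^2|\Delta_i|^2 .$$
Thus $s_i$ and $\tilde\Theta_i$ are bounded, and $s_i\in L^2$. The tracking error $\tilde q_i=q_i-q_0$ obeys
$$\dot{\tilde q}_i+\alpha\tilde q_i=s_i+C\big(S(\omega_i)\eta_i-\dot v\big)+\alpha C(\eta_i-v).\tag{27}$$
So $q_i$ and $\dot q_i$ are bounded, and the solution is global. By (26), $\dot s_i$ is bounded, and Barbalat's lemma gives $s_i\to0$. Since $S(\omega^\circ)v=\dot v$, the other terms on the right of (27) also tend to zero. Therefore $\tilde q_i\to0$ and $\dot{\tilde q}_i\to0$. ∎

## VI. An Example

Let five followers form an undirected ring, let only follower 1 be informed, and let $l=3$. The observer (5) uses 15 adaptation laws and has order 45.

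Each closed neighborhood has three members. So (6) holds with $n_i=c_{ij}=1$, and Remark 3 shows that five laws are optimal. Take
$$b_a=\sqrt{2/3}\,\big[\cos(2\pi a/5),\ \sin(2\pi a/5),\ 1/\sqrt2\,\big],\qquad a=1,\dots,5.$$
Any three of these rows are independent, because three points of a circle are never collinear. The Gram matrix of three consecutive rows has smallest eigenvalue $0.1273\ldots$, so $\kappa<2.81$. A shortest-path tree has depth $d=3$, and (12) holds whenever $\mu_1\ge15\mu_2>0$.

Coding is essential here. If each adaptive variable estimated a single frequency, the holders of each frequency would have to dominate the ring. This takes two followers per frequency, and hence six laws.

For Problem 2, summing (18) over the ring gives $\sum_in_i\ge15$, and $n_i=3$ attains this bound. Thus, with a clock and known bounds, three states per follower suffice, and the total order falls from 45 to 15.

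## VII. Conclusion

We have determined how many adaptation laws a time-invariant Lipschitz observer of the form (2) needs in order to estimate an uncertain harmonic leader over a static rooted digraph. The count of Wang and Huang is optimal when only state estimates are exchanged, and it falls to the $\{l\}$-domination number when adaptive variables are shared. With a common clock and a known compact set of leaders without silent tones, the least total order of (4) is the rooted $\{3l\}$-domination number. Both observers support adaptive consensus of EL systems.

We have not shown that the same counts can be attained without the initialization (3) in Problem 1, or without the clock and the bounds in Problem 2. These questions remain open, as does the case of switching networks.
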